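# Tracking Regret for Sequential Probability Assignment in Exponential Families: A Proof Without Linearization

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper gives a short proof of the tracking regret bound of Raginsky, Marcia, Silva and Willett for mirror descent over an exponential family. The function minimized in each round is an affine combination of the current divergence and the true excess loss. The regret can therefore be read off that function, with no linearization of the loss and no three-point identity. The proof is self-contained, gives the original constants, and needs no upper bound on the Fisher information.**

## I. Introduction

In *sequential probability assignment*, a forecaster reads an arbitrary sequence $x_1,x_2,\ldots$ and must announce a density for each symbol before seeing it. If the density for $x_t$ is the member $p_\theta$ of an exponential family, the forecaster pays $\ell_t(\theta)\triangleq-\log p_\theta(x_t)$. The *tracking regret* of its choices $\theta_1,\theta_2,\ldots$ against a comparison sequence $\boldsymbol\theta^*=(\theta_1^*,\theta_2^*,\ldots)$ is

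$$R_T(\boldsymbol\theta^*)\triangleq\sum_{t=1}^T\big[\ell_t(\theta_t)-\ell_t(\theta_t^*)\big].\tag{1.1}$$

Raginsky, Marcia, Silva and Willett [1, Theorem 3.1] bounded this quantity for mirror descent on a convex set $\Lambda$ with step sizes $\lambda_t=\kappa/t$. We derive their theorem from the fact that $\theta_{t+1}$ is the exact minimizer over $\Lambda$ of

$$F_t(\theta)\triangleq(1-\lambda_t)\,D(\theta\|\theta_t)+\lambda_t\big[\ell_t(\theta)-\ell_t(\theta_t)\big],\tag{1.2}$$

where $D$ is the Bregman divergence of the log partition function. Working with $F_t$ has three benefits:

- The regret of round $t$ already appears in $F_t(\theta_t^*)$. It suffices to bound $F_t$ from below and sum.
- Every point in the argument lies in $\Lambda$. Neither Legendre duality nor the unprojected iterate is needed.
- Curvature is estimated once, and only from below. The bound therefore holds for every $\kappa\ge1$.

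The proof in [1] combines strong convexity of the losses, the three-point identity, the generalized Pythagorean inequality, two-sided quadratic bounds on $D$, and an identity for the symmetrized divergence. The journal version [2] shortens its regret proofs by quoting a one-step lemma of Nemirovski et al. [3]. The shortest route we know from the existing literature joins that lemma to relative strong convexity, as in [4, Theorem 5.3], and to the usual treatment of a moving comparator [5]–[7]. Written out in full, it has six steps:

1. Bound the regret by the linearized regret minus a curvature term.
2. Split the linearized regret at $\theta_{t+1}$.
3. Apply the optimality condition to one piece.
4. Convert the result into three divergences by the three-point identity.
5. Absorb the other piece into the divergence between consecutive iterates.
6. Account for the motion of the comparator and telescope.

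Our proof has no counterpart of steps 1, 2 and 4. Steps 3 and 5 become the two halves of a single lower bound on $F_t$. Step 6, including the potential that is telescoped, is as in [1] and goes back to Herbster and Warmuth [5].

The other ingredients also have precedents. Azoury and Warmuth [8] observed, in the unconstrained case, that averaging mean parameters minimizes a divergence plus the true loss. Le Priol et al. [9] use the related equivalence of mirror descent and maximum a posteriori estimation. Analyzing a proximal step through the function it minimizes is standard in optimization [10], [11]. Our contribution is to combine these observations in (1.2), where they cover the constraint, the moving comparator, and the early rounds with $\lambda_t>1$ at once.

## II. Exponential families and the comparison class

Let $p_0$ be a probability density with respect to a measure $\nu$ on $\mathcal X$. Let $\phi:\mathcal X\to\mathbb R^d$ be measurable, with values in the cube $Q=[-G/2,G/2]^d$. The Euclidean diameter of $Q$ is $L\triangleq\sqrt d\,G$. For $\theta\in\mathbb R^d$, put

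$$p_\theta(x)\triangleq p_0(x)\,e^{\langle\theta,\phi(x)\rangle-\Phi(\theta)},\qquad \Phi(\theta)\triangleq\log\int_{\mathcal X}e^{\langle\theta,\phi\rangle}p_0\,d\nu .$$

Since $\phi$ is bounded, we may differentiate under the integral sign. This gives $\nabla\Phi(\theta)=\mathbb E_\theta\,\phi(X)\in Q$ and $\nabla^2\Phi(\theta)=\mathrm{Cov}_\theta\,\phi(X)\succeq0$. In particular, $\Phi$ is convex, so

$$D(\theta\|\theta')\triangleq\Phi(\theta)-\Phi(\theta')-\langle\nabla\Phi(\theta'),\theta-\theta'\rangle\ \ge\ 0 .$$

This is the divergence of [1, Eq. (3.5)]. We assume $p_0(x_t)>0$, since otherwise every strategy has infinite loss. Differentiating the definitions, we get

$$\nabla\ell_t(\theta)=\nabla\Phi(\theta)-\phi(x_t),\qquad \nabla_\theta D(\theta\|\theta')=\nabla\Phi(\theta)-\nabla\Phi(\theta').\tag{2.3}$$

Each of these gradients is a difference of two points of $Q$, and so has norm at most $L$.

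Fix a nonempty closed convex set $\Lambda\subseteq\mathbb R^d$ on which $\nabla^2\Phi\succeq2H_1I_d$, where $H_1>0$. The comparison class consists of all sequences $\boldsymbol\theta^*$ in $\Lambda$. The *variation* of such a sequence is

$$V_T(\boldsymbol\theta^*)\triangleq\sum_{t=1}^T\|\theta_{t+1}^*-\theta_t^*\|.$$

In [1] it is also assumed that $\nabla^2\Phi\preceq2H_2I_d$ on $\Lambda$, and $\kappa$ is taken to be $H_2/H_1$. We use only the consequence $\kappa\ge1$.

## III. Mirror descent and its tracking regret

### A. The algorithm

Start from any $\theta_1\in\Lambda$. After observing $x_t$, set $\mu_t=\nabla\Phi(\theta_t)$ and compute

$$\mu'_{t+1}=\mu_t-\lambda_t\nabla\ell_t(\theta_t)=(1-\lambda_t)\mu_t+\lambda_t\phi(x_t),\tag{3.4}$$

$$\theta_{t+1}=\operatorname*{arg\,min}_{\theta\in\Lambda}\big[\Phi(\theta)-\langle\mu'_{t+1},\theta\rangle\big].\tag{3.5}$$

The minimizer exists and is unique because $\Phi$ is strongly convex on the closed convex set $\Lambda$.

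This is Algorithm 1 of [1]. There, (3.5) is written as the minimization of $D(\theta\|\theta'_{t+1})$, where $\nabla\Phi(\theta'_{t+1})=\mu'_{t+1}$. Whenever such a point $\theta'_{t+1}$ exists, the two objectives differ by a constant. In all cases, (3.5) agrees with the proximal form of the update, which is also given in [1].

### B. The regret bound

**Theorem 3.1.** Let $\kappa\ge1$, for instance $\kappa=H_2/H_1$, and run (3.4)–(3.5) with $\lambda_t=\kappa/t$. For every observation sequence, every sequence $\boldsymbol\theta^*$ in $\Lambda$, and every $T\ge1$,

$$R_T(\boldsymbol\theta^*)\le\frac{LT\,V_T(\boldsymbol\theta^*)}{\kappa}+\frac{\kappa L^2}{4H_1}(\log T+1).\tag{3.6}$$

*Proof:* By (2.3) and (3.4), the function $F_t$ in (1.2) has gradient $\nabla\Phi-\mu'_{t+1}$, whatever the sign of $1-\lambda_t$. Hence $\theta_{t+1}$ minimizes $F_t$ over $\Lambda$. We claim that, for all $\theta\in\Lambda$,

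$$F_t(\theta)-D(\theta\|\theta_{t+1})\ \ge\ F_t(\theta_{t+1})\ \ge\ -\frac{\lambda_t^2L^2}{4H_1}.\tag{3.7}$$

The left side has the constant gradient $\mu_{t+1}-\mu'_{t+1}=\nabla F_t(\theta_{t+1})$, so it equals $F_t(\theta_{t+1})+\langle\nabla F_t(\theta_{t+1}),\theta-\theta_{t+1}\rangle$. The inner product is the derivative of $F_t$ at its minimizer in a feasible direction, and is therefore nonnegative. This proves the first inequality.

For the second, we have $F_t(\theta_t)=0$, $\|\nabla F_t(\theta_t)\|=\lambda_t\|\nabla\ell_t(\theta_t)\|\le\lambda_tL$, and $\nabla^2F_t=\nabla^2\Phi\succeq2H_1I_d$ on $\Lambda$. With $s=\|\theta_{t+1}-\theta_t\|$, Taylor's theorem gives $F_t(\theta_{t+1})\ge H_1s^2-\lambda_tLs\ge-\lambda_t^2L^2/(4H_1)$.

Now put $K_t=D(\theta_t^*\|\theta_t)\ge0$. By (2.3), $D$ is $L$-Lipschitz in its first argument, so $D(\theta_t^*\|\theta_{t+1})\ge K_{t+1}-L\|\theta_{t+1}^*-\theta_t^*\|$. Taking $\theta=\theta_t^*$ in (3.7) and dividing by $\lambda_t=\kappa/t$, we obtain

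$$\ell_t(\theta_t)-\ell_t(\theta_t^*)\le\frac{(t-\kappa)K_t-tK_{t+1}}{\kappa}+\frac{Lt}{\kappa}\|\theta_{t+1}^*-\theta_t^*\|+\frac{\kappa L^2}{4H_1t}.\tag{3.8}$$

Sum over $t=1,\ldots,T$. Since $(t-\kappa)K_t\le(t-1)K_t$, the first terms on the right add up to at most $-TK_{T+1}/\kappa\le0$. The other terms give (3.6), because $t\le T$ and $\sum_{t\le T}1/t\le\log T+1$. ■

Dividing by $T$ recovers the per-round bounds of [1, Corollary 3.2]:

**Corollary 3.2.** In the setting of Theorem 3.1, for every $v\ge0$,

$$\sup_{\boldsymbol\theta^*:\,V_T(\boldsymbol\theta^*)\le v}\frac{R_T(\boldsymbol\theta^*)}{T}\le\frac{Lv}{\kappa}+\frac{\kappa L^2}{4H_1}\cdot\frac{\log T+1}{T}.$$

Constant strategies correspond to $v=0$, and the slowly varying strategies of [1] to $v=o(1)$.

**Remark 3.1.** When $\theta'_{t+1}$ exists, the first inequality in (3.7) is the generalized Pythagorean inequality, and the argument given for it is the classical one. The saving comes from applying it to the objective written as (1.2). It is then already a statement about the true loss, and nothing remains to be converted.

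## IV. An example

Staying inside $\Lambda$ also closes a gap in the original argument. The proof in [1] uses the estimate

$$D(\theta_t\|\theta'_{t+1})\le\frac{\lambda_t^2L^2}{4H_1}.\tag{4.9}$$

It is obtained by applying the curvature assumption at the unprojected point $\theta'_{t+1}$, which need not belong to $\Lambda$. The following example shows that (4.9) can fail. It plays no part in the proof of Theorem 3.1.

Let $p_0$ be uniform on $\mathcal X=[-1,1]$ and let $\phi(x)=x$. Then $L=2$, $\Phi(\theta)=\log(\sinh\theta/\theta)$, and $\Phi'$ maps $\mathbb R$ onto $(-1,1)$. Since $\Phi''(0)=1/3$, there is a closed interval $\Lambda$ around $0$ on which $1/4\le\Phi''\le3/8$. Thus $H_1=1/8$ and $H_2=\kappa/8$ are admissible for every $\kappa\ge3/2$.

Take $\kappa=2(1-\varepsilon)$ with $0<\varepsilon\le1/4$, and let $\theta_1=0$, $x_1=0$, $x_2=1$. Then $\theta_2=0$ and $\mu'_3=\lambda_2=1-\varepsilon$. Using $\Phi(\theta)\le\theta-\log(2\theta)$ at $\theta=1/\varepsilon$, we find

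$$D(\theta_2\|\theta'_3)=\sup_{\theta\in\mathbb R}\big[(1-\varepsilon)\theta-\Phi(\theta)\big]\ge\log(2/\varepsilon)-1 .$$

This is unbounded as $\varepsilon\to0$, while the right side of (4.9) stays below $8$. For $\kappa\ge2$, the point $\theta'_3$ does not exist at all. The bound (3.7) is unaffected, as is the proximal lemma used in [2].

## V. Summary

For the logarithmic loss of an exponential family, a mirror descent step exactly minimizes an affine combination of the current divergence and the excess loss. The optimality condition and one Taylor estimate bound this function from below, and the tracking regret theorem of [1] follows by summation. The argument keeps the original constants and applies to all step sizes $\kappa/t$ with $\kappa\ge1$.
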